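# A Barrier for Proof Refinement: Symmetric Krivine Schemes Cannot Reach Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha et al. recently used AI-guided refinement of a proof of Braverman, Makarychev, Makarychev and Naor to lower Krivine's bound $\kappa_{\rm Kri}=1.782213\ldots$ on Grothendieck's constant $\mathcal K_G$ by $10^{-17}$. We bound how far such refinement can go. The underlying Krivine scheme is *symmetric*: after a fixed preprocessing step, it rounds both families of vectors with the same odd partition of Gaussian space. We prove that every such scheme, in any dimension and with any random choice of partition, has worst-case rounding ratio at least
$$\kappa_*=\frac{\pi}{2\gamma_*}=1.782095\ldots,\qquad\text{where}\quad \gamma_*+\frac{\gamma_*^3}{6}+\frac{\gamma_*^5}{120}=1 .$$
The available gain is therefore less than $1.2\cdot10^{-4}$. Since $\mathcal K_G\le1.7799$, symmetric schemes are not optimal, whereas Naor and Regev showed that unrestricted schemes are. The main tool is a sharp, dimension-free inequality for the Hermite weights of a bounded function in degrees one, three and five. Our proofs need no computer assistance.

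## 1 Introduction

AI agents can now improve mathematical constants by editing existing proofs. In the framework of Saha et al. [1], a human fixes a *blueprint*, which is the dependency graph of a proof, and an agent tightens the estimates at its nodes. Before spending effort on a blueprint, one would like to know the best bound that it could ever produce.

Grothendieck's constant is a good place to ask this question. Krivine [2] proved
$$\mathcal K_G\le\kappa_{\rm Kri}=\frac{\pi}{2\log(1+\sqrt2)}$$
by rounding vectors with a random hyperplane. Braverman et al. [3] did strictly better by occasionally replacing the hyperplane with a quintic curve in a random plane. Refining their proof gives $\kappa_{\rm Kri}-10^{-17}$ [1]. Other rounding schemes have since reached $1.7799$ [8, 9], and it is known that $\mathcal K_G\ge1.773$ [8].

These results leave open whether a better curve, or a surface in higher dimension, could take the argument of [3] all the way to $\mathcal K_G$. Ruling this out requires an estimate that holds in every dimension and survives random mixing of partitions. It must also be accurate to about a tenth of a percent.

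Our approach uses a single feature of the blueprint: both families of vectors are rounded with the same partition. We show that under this symmetry, Krivine's hyperplane is exactly optimal through degree five. Any improvement must come from the terms of degree seven and higher in Krivine's series, and these terms are very small.

### 1.1 Contributions

**A barrier for symmetric schemes.** Every symmetric Krivine scheme, as defined in Section 2.2, has ratio at least $\kappa_*>1.78209$ (Theorem 2). This bounds the expected performance of the algorithm on explicit instances, so a better analysis cannot avoid it. It also determines the best symmetric ratio to three decimal places, as $1.782\ldots$

**A halfspace inequality.** Among all functions $f:\mathbb R^n\to[-1,1]$, halfspaces through the origin maximize $12W_1-10W_3+5W_5$, where $W_m$ is the Hermite weight in degree $m$ (Theorem 1).

**The asymmetry that progress requires.** To get below $\kappa_*$, the two partitions must differ in Hermite degree three. Theorem 2 says by how much.

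| Author (year) | Lower bound on the ratio of symmetric schemes |
|---|---|
| Davie (1984), Reeds (1991); see [7] | $1.6769$ |
| Saha et al. (2026) [7] | $6\pi/11=1.7135\ldots$ |
| Heilman, Jones and Malavolta (2026) [8] | $1.773$ |
| **This paper** | $\mathbf{1.78209}$ |

*Table 1. The earlier entries are lower bounds on $\mathcal K_G$, so they apply to all schemes. Krivine's symmetric scheme achieves $1.78221\ldots$*

## 2 A Framework for Rounding Barriers

### 2.1 Motivating Example: Truncating Krivine's series

Hyperplane rounding turns an inner product $t$ into the correlation $\frac2\pi\arcsin t$. Krivine first replaces $t$ by $\sin(\gamma t)$, so that the final correlation is $\frac2\pi\gamma t$. This replacement is possible when the absolute values of the Taylor coefficients sum to at most one:
$$\gamma+\frac{\gamma^3}{3!}+\frac{\gamma^5}{5!}+\frac{\gamma^7}{7!}+\cdots\le1 .$$
The largest solution is $\log(1+\sqrt2)=0.8813735\ldots$

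Now suppose that we pay only for the first three terms. Put
$$S(t)=t+\frac{t^3}6+\frac{t^5}{120},\qquad S(\gamma_*)=1,\qquad \kappa_*=\frac{\pi}{2\gamma_*}.$$
Then $\gamma_*=0.8814322\ldots$ and $\kappa_{\rm Kri}-\kappa_*<1.2\cdot10^{-4}$. We will show that no symmetric scheme does better, even when it receives the same discount.

### 2.2 Krivine Schemes

For a real matrix $T$, let ${\rm SDP}(T)$ be the maximum of $\sum_{i,j}T_{ij}\langle u_i,v_j\rangle$ over unit vectors $u_i,v_j$. Grothendieck's constant is the supremum, over $T\neq0$, of the ratio between ${\rm SDP}(T)$ and the corresponding maximum over signs.

A *Krivine scheme* $(\mu,\rho)$ in dimension $k$ has two components:

- a probability distribution $\mu$ on pairs of odd measurable functions $f,g:\mathbb R^k\to\{\pm1\}$;
- an odd real power series $\rho(t)=\sum_m\rho_mt^m$ with $\|\rho\|_1:=\sum_m|\rho_m|\le1$.

Given $u_i,v_j$, Krivine's tensor construction supplies unit vectors $u_i',v_j'$ with $\langle u_i',v_j'\rangle=\rho(\langle u_i,v_j\rangle)$. The scheme independently samples $(f,g)\sim\mu$ and a standard Gaussian matrix $G$ with $k$ rows. It outputs the signs $f(Gu_i')$ and $g(Gv_j')$. We call the scheme *symmetric* if $f=g$ almost surely.

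The *ratio* $K(\mu,\rho)$ is the infimum of the numbers $K>0$ with the following property: for every $T$ and every optimal vector solution, the expected value of the output is at least ${\rm SDP}(T)/K$. Thus $\mathcal K_G\le K(\mu,\rho)$.

### 2.3 Hermite Weights

Let $\Pi_m$ be the orthogonal projection onto Hermite degree $m$ in Gaussian $L^2$. For input vectors with inner product $t$, the two output signs have expected product $\frac2\pi H(\rho(t))$, where
$$H(t)=\sum_{m\text{ odd}}b_mt^m,\qquad b_m=\frac\pi2\,\mathbb E_\mu\langle\Pi_mf,\Pi_mg\rangle,\qquad \sum_m|b_m|\le\frac\pi2 .$$
We use the normalized weights
$$W_m(f)=\frac\pi2\|\Pi_mf\|_2^2 .$$
For $f=g=\operatorname{sign}(x_1)$ we have $H=\arcsin$, so $(W_1,W_3,W_5)=(1,\frac16,\frac3{40})$.

We measure the asymmetry of a scheme by
$$D(\mu)=\mathbb E_\mu\,W_3\!\Big(\frac{f-g}2\Big).$$

## 3 Results

### 3.1 The Halfspace Inequality

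**Theorem 1.** *For every $n$ and every measurable $f:\mathbb R^n\to[-1,1]$,*
$$W_1(f)\le1,\qquad W_1(f)-2W_3(f)\le\frac23, \tag{1}$$
$$\frac{12}5W_1(f)-2W_3(f)+W_5(f)\le\frac{257}{120}. \tag{2}$$
*All three inequalities are equalities for $f=\operatorname{sign}(x_1)$.*

The inequalities in (1) are elementary, and an estimate of the same kind is used in [7]. The new statement is (2). Its difficulty is that $W_5$ has a positive sign, so a function can gain by using many coordinates. The proof is in Appendix A.

### 3.2 The Barrier

**Theorem 2.** *Every Krivine scheme $(\mu,\rho)$, in every dimension, satisfies*
$$K(\mu,\rho)\ge\frac{\kappa_*}{1+3D(\mu)} .$$
*In particular, $K(\mu,\rho)\ge\kappa_*$ for every symmetric scheme, and more generally whenever $\Pi_3f=\Pi_3g$ almost surely.*

The proof is in Appendix B. It shows that one of four explicit families of matrices witnesses the bound. As a consequence of the theorem, any scheme with ratio at most $1.7799$ has $D(\mu)>4\cdot10^{-4}$.

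### 3.3 Case Study: The Refined Blueprint

**Setup.** The blueprint of [1, 3] uses the partition $f_\eta(x_1,x_2)=\operatorname{sign}(x_2-\eta h_5(x_1))$, where $h_5$ is a fifth Hermite polynomial. It takes $f=g=f_\eta$ with probability $p$, and $f=g=f_0$ otherwise. Writing $H^{-1}(z)=\sum a_mz^m$, it certifies that $\sum|a_m|\gamma^m\le1$ and concludes that $\mathcal K_G\le\pi/(2\gamma)$. The refinements in [1] reduce a remainder constant $C_r$ used in this certification.

**Results.** The following statement covers every valid certificate of this form.

**Corollary 3.** *Let $H$ come from a distribution $\mu$ with $f=g$ almost surely. Suppose that its inverse at the origin satisfies $\sum|a_m|\gamma^m\le1$ for some $\gamma>0$. Then*
$$\frac{\pi}{2\gamma}\ge\kappa_*>\kappa_{\rm Kri}-1.2\cdot10^{-4}.$$

*Proof.* The series $\rho(t)=H^{-1}(\gamma t)$ satisfies $\|\rho\|_1\le1$ and $H(\rho(t))=\gamma t$. Hence $K(\mu,\rho)=\pi/(2\gamma)$, and Theorem 2 applies. ∎

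No improvement of $C_r$, $\eta$, $p$ or the domain of analyticity can pass this bound. It also holds if the curve is replaced by any mixture of odd partitions in any dimension.

### 3.4 Ablations

**Without degree five.** If we pay only for degrees one and three, the hyperplane reaches the root of $\gamma+\gamma^3/6=1$. That truncation cannot give a barrier above $1.7756\ldots$, which is too weak to separate symmetric schemes from the bound $1.7799$.

**Without symmetry.** The infimum of the ratio over all schemes is $\mathcal K_G$ [4, 8]. The dependence on $D(\mu)$ in Theorem 2 therefore cannot be dropped.

**Without truncation.** The constant $\kappa_*$ cannot be replaced by $\kappa_{\rm Kri}$, because the scheme of [3] is symmetric.

## 4 Discussion

### 4.1 How tight is the barrier?

By Theorem 2 and [1], the best symmetric ratio lies in $[\kappa_*,\ \kappa_{\rm Kri}-10^{-17}]$. We do not locate it within this interval. The constant $\kappa_*$ is exact for the problem truncated at degree five (Lemma 5), so a stronger barrier must use higher degrees.

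### 4.2 What lies outside the barrier?

As in [1, 3], our partitions are odd and all members of the mixture share one preprocessing series. We make no claim about algorithms that adapt the series to the partition or to the instance.

The limiting schemes of [7] give different coordinates different series. Negative coefficients in those series amount to using $f\ne g$ in a higher dimension, so such schemes need not be symmetric in our sense. We also do not treat the second case study of [1], Korenblum's constant.

## 5 Related Work

**Upper Bounds.** Naor and Regev [4] proved that Krivine schemes of growing dimension approach $\mathcal K_G$. Heilman [5] and Li et al. [6] improved Krivine's bound by amounts of order $10^{-5}$, and Saha et al. [7] improved it by $3.47\cdot10^{-4}$. Heilman, Jones and Malavolta [8] and Peng [9] proved $\mathcal K_G\le1.7799$. The computer-assisted bounds of [7, 8, 9] each show that $\mathcal K_G<\kappa_*$. Theorems 1 and 2 do not depend on them.

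**Limits of Rounding Schemes.** The closest work is [7], which proves $b_3\ge2b_1-\frac{11}6$ for all schemes and deduces $\mathcal K_G\ge6\pi/11$. We borrow three ideas from it:

- using affine coefficient inequalities, which survive mixing;
- passing to the functions $(f\pm g)/2$;
- slicing along the direction of the linear part.

Appendix B.2 is a truncated form of a criterion from the same paper. Our hard instances are hypercube versions of the Hermite projection games of [10, 8]. To our knowledge, it had not been shown that symmetric schemes are suboptimal.

**Extremal Properties of Halfspaces.** Halfspaces do not maximize $W_1+W_3$ [11], and they do not maximize $W_1-W_3+W_5-W_7+\cdots$ [3]. Theorem 1 gives a damped, truncated version of the alternating sum that they do maximize.

## 6 Conclusion

Refining the blueprint of [1] can lower Krivine's bound by less than $1.2\cdot10^{-4}$, while $\mathcal K_G$ is more than $2\cdot10^{-3}$ below that bound. The obstruction is the use of one partition for both families of vectors, and no sharper intermediate estimate removes it.

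## References

1. R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari and R. Meka. Improving analytic constants via interpretable AI-guided Lean proof refinement. arXiv:2611.10961.
2. J.-L. Krivine. Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris* 284, 1977.
3. M. Braverman, K. Makarychev, Y. Makarychev and A. Naor. The Grothendieck constant is strictly smaller than Krivine's bound. *Forum Math. Pi* 1, 2013.
4. A. Naor and O. Regev. Krivine schemes are optimal. *Proc. Amer. Math. Soc.* 142, 2014.
5. S. Heilman. An upper bound on Grothendieck's constant. arXiv:2606.00247.
6. A. Li et al. The Grothendieck constant is less than $\frac{\pi}{2\log(1+\sqrt2)}-10^{-5}$. arXiv:2606.03991.
7. R. Saha et al. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158.
8. S. Heilman, C. Jones and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477.
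9. B. Peng. Certified Fourier rounding for the real Grothendieck inequality. arXiv:2610.24417.
10. P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.
11. E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

## Appendix A: Proof of the Halfspace Inequality

We compare $f$ with the halfspace in the direction of its linear part. Moving away from that halfspace has a linear cost and a quadratic gain. We bound the gain by a single quadratic form $R$, and show on each line in that direction that the cost pays for $R$.

### A.1 Slicing

After adding a dummy coordinate if necessary and rotating, write points as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$, with
$$\Pi_1f=\sqrt{2/\pi}\;a\,x,\qquad a\ge0 .$$
Thus $W_1=a^2$. For $x>0$ define
$$w(x,y)=1-\frac{f(x,y)-f(-x,y)}2,\qquad e(x,y)=\frac{f(x,y)+f(-x,y)}2 .$$
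Both functions vanish for $f=\operatorname{sign}(x)$. The hypothesis $|f|\le1$ says that $(w,e)$ lies in the square
$$|1-w|+|e|\le1. \tag{3}$$

Let $d\nu=e^{-x^2/2}dx$ on $(0,\infty)$. Then $\int x^{2i+1}d\nu=2^ii!$. Also $\int F\,d\nu=\sqrt{\pi/2}\,\mathbb EF(X)$ for even $F$ and standard Gaussian $X$. Define functions of $y$ by
$$M_k=\int wx^k\,d\nu\quad(k=1,3,5),\qquad N_k=\int ex^k\,d\nu\quad(k=0,2,4).$$
By (3), each $M_k$ is nonnegative.

Let $\psi_k$ be the orthonormal Hermite polynomials, and put $U_k(y)=\sqrt{\pi/2}\,\mathbb E[f(X,y)\psi_k(X)]$. Expanding $\psi_0,\dots,\psi_5$ gives
$$
\begin{aligned}
U_0&=N_0,&U_1&=1-M_1,\\
U_2&=\frac{N_2-N_0}{\sqrt2},&U_3&=-\frac{1-3M_1+M_3}{\sqrt6},\\
U_4&=\frac{N_4-6N_2+3N_0}{\sqrt{24}},\qquad&U_5&=\frac{3-15M_1+10M_3-M_5}{\sqrt{120}}.
\end{aligned}\tag{4}
$$
Let $P_j$ be the projection onto Hermite degree $j$ in $y$, and let a bar denote the mean over $y$. Then
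$$W_m=\sum_{k=0}^m\|P_{m-k}U_k\|_2^2,\qquad P_1N_0=0,\qquad \bar M_1=1-a. \tag{5}$$
The last two identities follow from our choice of coordinates.

**Proof of (1).** Since $\bar M_1\ge0$, we have $a\le1$. If $a\le\frac23$, then $W_1-2W_3\le\frac49$. Otherwise
$$W_3\ge\bar U_3^2=\frac{(3a-2+\bar M_3)^2}6\ge\frac{(3a-2)^2}6,$$
and so $W_1-2W_3\le\frac23-2(1-a)^2\le\frac23$. ∎

**Proof of (2) when $a\le\frac58$.** Parseval's identity gives $W_1+W_5\le\pi/2$. The left side of (2) is therefore at most
$$\frac\pi2+\frac75\cdot\frac{25}{64}<2.12<\frac{257}{120}.$$

From now on we assume $a>\frac58$, so that $0\le\bar M_1<\frac38$.

### A.2 A one-dimensional estimate

Set
$$\tilde N=N_4-3N_2,\qquad L_0=M_1,\qquad L_1=\frac{M_3-2M_1}2,\qquad L_2=\frac{M_5-8M_3+8M_1}8,$$
and
$$R=N_0^2+\frac35N_2^2+\frac1{10}\tilde N^2+L_0^2+L_1^2+L_2^2 .$$

**Lemma 4.** *For every $y$,*
$$R\le\frac{71}{20}M_1-\frac{13}{192}M_3+\frac1{20}M_5 .$$

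*Proof.* We bound three groups of terms.

First, the functions $1$, $(x^2-2)/2$ and $(x^4-8x^2+8)/8$ are orthonormal in $L^2(x\,d\nu)$. Bessel's inequality for $w$ gives
$$L_0^2+L_1^2+L_2^2\le\int xw^2\,d\nu .$$

Second, the functions $x$ and $(x^3-3x)/\sqrt6$ are orthogonal in $L^2(\nu)$, and each has squared norm $\sqrt{\pi/2}$. Bessel's inequality for $xe$ gives
$$\frac35\Big(N_2^2+\frac{\tilde N^2}6\Big)\le\frac35\sqrt{\frac\pi2}\int x^2e^2\,d\nu\le0.76\int x^2e^2\,d\nu .$$

Third, we have $|e|\le1$ and $\exp(-s^2/2)\le1-s^2/2+s^4/8$. Hence
$$N_0^2\le2\int|e(x,y)|\int_0^x|e(s,y)|\,d\nu(s)\,d\nu(x)\le\int|e|\Big(2x-\frac{x^3}3+\frac{x^5}{20}\Big)d\nu .$$
The last polynomial is at least $2\nu((0,x))$, so it is positive.

It now suffices to prove, for $x>0$ and $(w,e)$ in the square (3), that
$$|e|\Big(2x-\frac{x^3}3+\frac{x^5}{20}\Big)+0.76\,x^2e^2+xw^2\le w\Big(\frac{71}{20}x-\frac{13}{192}x^3+\frac{x^5}{20}\Big).$$
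The left side is convex in $(w,e)$ and the right side is linear, so it is enough to check the four vertices.

- At $(0,0)$, both sides vanish.
- At $(2,0)$, the right side minus the left side is $2x\big(\frac{31}{20}-\frac{13}{192}x^2+\frac1{20}x^4\big)$. The quadratic in $x^2$ has negative discriminant, so this is positive.
- At $(1,\pm1)$, the difference is $x\big(\frac{11}{20}-0.76\,x+\frac{17}{64}x^2\big)$. This is positive because $0.76^2=0.5776<0.584375=4\cdot\frac{11}{20}\cdot\frac{17}{64}$. ∎

### A.3 The nonconstant levels

Using (5), write the left side of (2) as $Q_0+\dots+Q_5$, where $Q_j$ collects the terms containing $P_j$. Define
$$R_j=\|P_jN_0\|_2^2+\frac35\|P_jN_2\|_2^2+\frac1{10}\|P_j\tilde N\|_2^2+\sum_{i=0}^2\|P_jL_i\|_2^2 .$$
By Parseval's identity, $\sum_{j\ge0}R_j=\bar R$. We claim that
$$Q_j\le R_j\qquad(1\le j\le5). \tag{6}$$

Fix $j$, and write $n_0,n_2,\tilde n,\ell_0,\ell_1$ for the images of $N_0,N_2,\tilde N,L_0,L_1$ under $P_j$. Note that $M_3-3M_1=2L_1-L_0$, and that $n_0=0$ when $j=1$. By (4), $Q_j$ is the mean of the first expression in the corresponding row:
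$$
\begin{aligned}
j=1:&\quad -n_2^2+\tfrac1{24}(\tilde n-3n_2)^2\ \le\ \tfrac1{12}\tilde n^2-\tfrac14n_2^2,\\
j=2:&\quad -2\ell_0^2+\tfrac16(2\ell_1-\ell_0)^2\ \le\ \tfrac56(\ell_0^2+\ell_1^2),\\
j=3:&\quad -2n_0^2+\tfrac12(n_2-n_0)^2\ =\ n_0^2+\tfrac35n_2^2-\tfrac1{10}(5n_0+n_2)^2,\\
j=4:&\quad \ell_0^2,\\
j=5:&\quad n_0^2 .
\end{aligned}
$$
Taking means proves (6).

### A.4 The constant level

Now put $\ell_i=\bar L_i$. We have
$$Q_0=\frac{12}5\bar U_1^2-2\bar U_3^2+\bar U_5^2 .$$
Substitute (4) and use $15M_1-10M_3+M_5=3L_0-4L_1+8L_2$. This gives
$$Q_0=\frac{257}{120}-\Big(\frac{71}{20}\bar M_1+\frac16\bar M_3+\frac1{20}\bar M_5\Big)+q, \tag{7}$$
where
$$q=\frac{12}5\ell_0^2-\frac13(2\ell_1-\ell_0)^2+\frac1{120}(3\ell_0-4\ell_1+8\ell_2)^2 .$$

Since $120=56+64$, the Cauchy–Schwarz inequality bounds the last term by $\frac1{56}(3\ell_0-4\ell_1)^2+\ell_2^2$. Collecting terms, we obtain
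$$q\le\ell_0^2+\ell_1^2+\ell_2^2+\frac54\ell_0(\ell_0+\ell_1)-\Big(\frac{19}{840}\ell_0^2+\frac{29}{84}\ell_0\ell_1+\frac{43}{21}\ell_1^2\Big).$$
The form in parentheses is nonnegative, because
$$\Big(\frac{29}{84}\Big)^2<0.12<0.18<4\cdot\frac{19}{840}\cdot\frac{43}{21}.$$
Also $\ell_0+\ell_1=\bar M_3/2\ge0$ and $\ell_0=\bar M_1<\frac38$. Therefore
$$q\le R_0+\frac{15}{64}\bar M_3. \tag{8}$$

Finally, combine (6), (7) and (8), noting that $\frac16-\frac{15}{64}=-\frac{13}{192}$:
$$\sum_{j=0}^5Q_j\le\frac{257}{120}+\bar R-\Big(\frac{71}{20}\bar M_1-\frac{13}{192}\bar M_3+\frac1{20}\bar M_5\Big)\le\frac{257}{120}.$$
The last step is Lemma 4 averaged over $y$. This proves (2). The equality claims follow from the values $(1,\frac16,\frac3{40})$, and Theorem 1 is proved. ∎

## Appendix B: Proof of the Barrier

Fix a scheme $(\mu,\rho)$, and write $D=D(\mu)$ and $\Lambda=\frac{257}{120}$. The functions $f_\pm=(f\pm g)/2$ take values in $[-1,1]$, and
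$$b_m=\mathbb E_\mu[W_m(f_+)-W_m(f_-)].$$
Theorem 1 and the nonnegativity of the weights give
$$|b_1|\le1,\qquad b_1-2b_3\le\frac23+2D,\qquad\frac{12}5b_1-2b_3+b_5\le\Lambda+2D. \tag{9}$$

### B.1 The truncated problem

**Lemma 5.** *Let $\tau$ be an odd real series with $\|\tau\|_1\le1$, and suppose that $H(\tau(t))=\gamma t+O(t^7)$. Then $\gamma\le\gamma_*(1+3D)$.*

Equality holds when $H=\arcsin$ and $\tau$ is the degree-five Taylor polynomial of $\sin(\gamma_*t)$.

*Proof.* Suppose that $\gamma>\gamma_*(1+3D)$. Write $\tau(t)=At-Bt^3+Ct^5+\cdots$. Then $b_1A=\gamma$, so $\gamma\le|b_1|\le1$.

If $b_1<0$, then $\mathbb E_\mu W_1(f_-)\ge\gamma>0.88$, and (1) applied to $f_-$ gives $D>0.1$. This forces $\gamma>1.3\gamma_*>1$, which is impossible.

Hence $b_1>0$ and $0<A\le1$. Put $\lambda=1/b_1=A/\gamma\ge1$, and define $z$ by $\lambda b_3=\frac16+z$. The coefficients of $t^3$ and $t^5$ in $H\circ\tau$ vanish, so
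$$B=\Big(\frac16+z\Big)A^3,\qquad C=\Big(3\Big(\frac16+z\Big)^2-\lambda b_5\Big)A^5 .$$
Multiplying the last two inequalities of (9) by $\lambda$ gives
$$z\ge-\frac{\lambda-1}3-\lambda D,\qquad \lambda b_5\le\frac3{40}+\Lambda(\lambda-1)+2z+2\lambda D. \tag{10}$$

*Case 1: $A\ge0.89$.* By (10) and the bound $1/(3\gamma_*)<0.38$,
$$1\ge A+B\ge A+\frac{A^3}2-\frac{1+3D}{3\gamma}A^4>A+\frac{A^3}2-0.38A^4 .$$
The last expression is increasing on $[0,1]$ and exceeds $1.004$ at $A=0.89$. This is a contradiction.

*Case 2: $A<0.89$.* From $3(\frac16+z)^2\ge\frac1{12}+z$ and (10),
$$C\ge\Big(\frac1{120}-z-\Lambda(\lambda-1)-2\lambda D\Big)A^5 .$$
In the resulting lower bound for $A+B+C$, the coefficient of $z$ is $A^3-A^5\ge0$. Using (10) again,
$$1\ge A+B+C\ge S(A)-(\lambda-1)\Big(\frac{A^3}3+\frac{217}{120}A^5\Big)-\lambda D(A^3+A^5). \tag{11}$$

Since $A<0.89$ and $\gamma_*>0.8814$,
$$\frac{A^3}3+\frac{217}{120}A^5<1.245<\gamma_*+\frac{\gamma_*^3}2+\frac{\gamma_*^5}{24}=\gamma_*S'(\gamma_*).$$
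Convexity of $S$ on $[0,\infty)$ gives $S(A)\ge1+S'(\gamma_*)(A-\gamma_*)$. Substituting both estimates into (11), we get
$$\lambda D(A^3+A^5)\ge S'(\gamma_*)(A-\lambda\gamma_*)=\lambda S'(\gamma_*)(\gamma-\gamma_*).$$
As $A^3+A^5\le2$ and $S'(\gamma_*)\ge1$, it follows that $\gamma-\gamma_*\le2D\le3\gamma_*D$. This is again a contradiction. ∎

### B.2 Schemes with nonlinear output

Write $H(\rho(t))=\sum_{m\text{ odd}}c_mt^m$. The norm $\|\cdot\|_1$ is submultiplicative, so $\sum|c_m|\le\pi/2$.

**Lemma 6.** *The quantity $V=c_1-|c_3|-|c_5|$ is at most $\gamma_*(1+3D)$.*

*Proof.* We may assume $V>0$. Let $\sigma(t)=s_1t+s_3t^3+s_5t^5$, where
$$s_1=\frac V{c_1},\qquad s_3=-\frac{c_3s_1^3}{c_1},\qquad s_5=-\frac{3c_3s_1^2s_3+c_5s_1^5}{c_1}.$$
Then $H(\rho(\sigma(t)))=Vt+O(t^7)$.

Put $\alpha=|c_3|/c_1$ and $\beta=|c_5|/c_1$, so that $s_1+\alpha+\beta=1$. We have $s_1+|s_3|\le s_1+\alpha\le1$, and hence
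$$\|\sigma\|_1\le s_1+\alpha(s_1^3+3s_1^2|s_3|)+\beta\le s_1+\alpha(s_1+|s_3|)^3+\beta\le1 .$$
Thus $\|\rho\circ\sigma\|_1\le1$, and Lemma 5 applies with $\tau=\rho\circ\sigma$. ∎

### B.3 The hard instances

Let $q_1=1$, and choose $q_3,q_5\in\{\pm1\}$ with $q_mc_m=-|c_m|$. Set all other $q_m$ to zero. For $I\subseteq[d]$ write $\chi_I(x)=\prod_{i\in I}x_i$. Define a matrix indexed by $\{\pm1\}^d$:
$$T_{xy}=4^{-d}\sum_{I\subseteq[d]}q_{|I|}\,\chi_I(x)\chi_I(y).$$

For unit vectors $u_x,v_y$ with Fourier coefficients $\hat u(I),\hat v(I)$, Cauchy–Schwarz and Parseval give
$$\sum_{x,y}T_{xy}\langle u_x,v_y\rangle=\sum_Iq_{|I|}\langle\hat u(I),\hat v(I)\rangle\le1 .$$
The vectors $u_x=v_x=x/\sqrt d$ attain equality. They are therefore optimal, and ${\rm SDP}(T)=1$.

On this input, the expected value of the scheme's output is
$$\frac2\pi\sum_jc_j\sum_{m\in\{1,3,5\}}q_m\,p_d(j,m),\qquad\text{where}\quad p_d(j,m)=\sum_{|I|=m}\mathbb E_x\Big[\chi_I(x)\Big(\frac{x_1+\dots+x_d}d\Big)^j\Big].$$
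Expanding the power shows that $p_d(j,m)$ is the probability that a uniform word in $[d]^j$ has exactly $m$ letters occurring an odd number of times. It lies in $[0,1]$. As $d\to\infty$, it tends to $1$ if $j=m$ and to $0$ otherwise.

By dominated convergence, the expected value tends to $\frac2\pi V$. Lemma 6 bounds this limit by
$$\frac2\pi\gamma_*(1+3D)=\frac{1+3D}{\kappa_*}.$$
Hence $K(\mu,\rho)\ge\kappa_*/(1+3D)$, which proves Theorem 2. ∎
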